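# Computing Stably in Hyperbolic Space using Logarithmically Many Bits per Point, with a Barrier in Higher Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Accurate models of hyperbolic space, such as BigFloats, tilings and multi-component floats, spend a number of bits per point that is linear in the distance $R$ from the origin. A volume argument suggests that this is necessary. We show that it is not, when accuracy means backward stability. Consider any adaptive sequence of $T$ operations on $N$ points that start at the origin, each operation being an exponential-map step of length at most one or a logarithm query. We require all answers to agree, within $\epsilon$, with a single trajectory of exact points whose steps each err by at most $\epsilon$. In $n$-dimensional hyperbolic space we achieve this at every radius with $O(nN)$ floats of $O(\log((T+N+n)/\epsilon))$ bits, at a cost of $O(n\log N)$ arithmetic operations per step or query.

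We then determine which symmetric spaces of nonpositive curvature allow logarithmic memory per point: exactly those with no irreducible factor of rank two or more. In all the others, including the $3\times3$ positive definite matrices, $\Omega(NR)$ bits are necessary once $N$ and $R$ are large and $T\ge NR^2$. This holds even for randomized implementations and a small constant $\epsilon$.

## 1 Introduction

Hyperbolic space is a popular target for embedding hierarchies, because its balls grow exponentially, as the levels of a tree do [17, 19]. The same growth makes it hard to compute in. Ordinary floats fail at a modest distance from the origin, a failure known as the 'NaN' problem.

Several remedies are available. Sala et al. [19] use BigFloats, and Yu and De Sa [21] combine a tiling with large integers. In the work that is our starting point, Yu and De Sa [22] observe that in the upper half-space model the damage is concentrated in additions and subtractions of horizontal coordinates. They store those coordinates as multi-component floats (MCF), and prove that the radius of accurate representation grows linearly with the number of components.

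All of these remedies pay $\Theta(R)$ bits per point to reach radius $R$. The price looks unavoidable, since a ball of radius $R$ contains $e^{\Omega(R)}$ points at mutual distance at least one. But this counts the bits needed to *name* a point, and a training algorithm does not ask for names. It moves points, asks how they lie relative to one another, and tolerates a small error each time. Suppose a single point descends from height $1$ to height $2^{-1000}$, so that its horizontal coordinate acquires a thousand binary digits. Erasing all but the first fifty has the same effect as a tiny error in the first step. The question is whether digits can be erased consistently when many points interact for a long time.

In this paper, we show that **backward stable computation in hyperbolic space needs only logarithmically many bits per point, and we identify all symmetric spaces of nonpositive curvature with this property**. Our contributions are as follows:

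- We formulate the problem without reference to any number format, and state the classification, in section 3.
- We introduce gap lists in section 4. In section 5 we use them to run Riemannian SGD (RSGD), or any other algorithm built from short steps and logarithms, with $O(1)$ floats per coordinate at any radius.
- We extend the memory bound to products of rank-one and Euclidean spaces in section 6.
- We show in section 7 that, in every remaining space, noisy operations can store and recover $\Omega(R)$ bits per point. No number format or data structure avoids the linear cost there.

## 2 Related Work

The numerical behavior of the standard models is compared in [16, 5]. Celińska-Kopczyńska and Kopczyński [5] state the volume argument explicitly, and Sala et al. [19] prove precision lower bounds for tree embeddings. Van Spengler and Mettes [20] improve the expansion arithmetic of [22], again with a range linear in the number of components. Recent polar and cancellation-free formulas [3, 13] enlarge the radius reachable with one float, which remains bounded. We know of no earlier method that keeps every operation accurate with $o(R)$ bits per point.

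Related savings are known for point sets that do not move. Indyk and Wagner [11] compress Euclidean metrics by discarding information between widely separated scales, and Park and Vigneron [18] give compact hyperbolic structures with constant additive error. Our upper bounds also discard unobserved scales. The new requirement is that one trajectory must explain an entire adaptive computation. The spanning forest in Lemma 7 is the one Basso [2] uses to extend Lipschitz maps.

Embeddings are also learned in products of hyperbolic spaces [9] and in higher-rank symmetric spaces [15]. Our lower bound rests on the *holonomy* of Leeb [14]: passing through a cycle of successively opposite points at infinity induces an isometry of a lower-rank cross section. Leeb uses it to prove rigidity theorems. We show that it can be carried out reliably with noisy unit steps, and combine it with the classical ping-pong argument.

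## 3 The 'NaN' Problem as a Memory Problem

**Spaces.** Throughout, $X$ is a product of a Euclidean space and irreducible symmetric spaces of noncompact type, with $\dim X>0$ and origin $o$. The irreducible spaces of rank one are the real, complex and quaternionic hyperbolic spaces and the octonionic hyperbolic plane.

The solvable Iwasawa group, times the Euclidean translations, contains a unique isometry $s_x$ taking $o$ to $x$. We use it to identify $T_xX$ with $T_oX$. For the half-space this is the convention of [22], and for positive definite matrices it is given by the Cholesky factor.

**Programs.** There are $N\ge2$ registers, all initially at $o$. Register $0$ is never overwritten. A *program* chooses each operation as a function of the earlier answers:

- **Step**$(i,j,v)$, with $\|v\|\le1$, puts $\operatorname{Exp}_{x_i}(v)$ in register $j$.
- **Log**$(i,j)$ asks for the vector $\operatorname{Log}_{x_i}(x_j)$.

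The norm of this vector is the distance, and its negative is the gradient of half the squared distance. So RSGD with clipped steps, on a loss that depends on distances, is a program.

**Accuracy.** An *$\epsilon$-witness* for a run assigns an exact point of $X$ to each Step, to be held in the target register until it is overwritten. Two conditions must hold:

1. The point assigned to Step$(i,j,v)$ is within distance $\epsilon$ of $\operatorname{Exp}_{x_i}(v)$.
2. The answer to Log$(i,j)$ is within $\epsilon$ of $\operatorname{Log}_{x_i}(x_j)$.

Here $x_i,x_j$ are the current witness points. Points that are not stepped do not move at all. This is the guarantee that sufficiently precise BigFloats or MCF provide, with the stored points as the witness. It does not assert closeness to the error-free trajectory. It does imply every conclusion that is valid under arbitrary errors of size $\epsilon$ per operation.

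**Memory.** An implementation *uses $B$ bits* if it has at most $2^B$ states between operations. A program has *radius $R$* if all $\epsilon$-witnesses of all its partial runs stay within distance $R$ of $o$. Let $\mathrm{Mem}_X(N,T,R,\epsilon)$ be the least $B$ for which some implementation gives a run with an $\epsilon$-witness on every program of radius $R$ with at most $T$ operations.

**Theorem 1.** *Let $0<\epsilon\le1/2$. All constants below depend only on $X$.*

*(a) If $X$ has no irreducible factor of rank at least two, then for every $R$, including $R=\infty$,*
$$\mathrm{Mem}_X(N,T,R,\epsilon)=O\!\left(N\log\frac{N+T}{\epsilon}\right).$$

*(b) Otherwise there are $\epsilon_0,N_0,R_0>0$ such that, for $\epsilon\le\epsilon_0$, $N\ge N_0$, $R\ge R_0$ and $T\ge NR^2$,*
$$\mathrm{Mem}_X(N,T,R,\epsilon)=\Omega(NR).$$
*This also holds for randomized implementations that succeed on each program with probability at least $1/2$.*

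Both bounds are tight in the regime of Table 1. All proofs are in the Appendix.

Table 1: Bits per point, for fixed small $\epsilon$, large $N$ and $R$, and $NR^2\le T\le R^{O(1)}$.

| Space (of fixed dimension) | Bits per point |
|---|---|
| Euclidean spaces, rank-one spaces and their products | $\Theta(\log R)$ |
| Positive definite $2\times2$ matrices | $\Theta(\log R)$ |
| Positive definite $n\times n$ matrices, $n\ge3$ | $\Theta(R)$ |
| Siegel spaces of genus at least two | $\Theta(R)$ |

## 4 Gap Lists

MCF makes subtraction accurate by keeping more digits of each coordinate. We instead keep the coordinates in sorted order and store only the gaps between neighbors, one float each. The difference of two coordinates is then a sum of nonnegative numbers, in which nothing cancels.

We use floats with $p$-bit significands, rounding to nearest, and $\mathbf u=2^{-p}$. The exponent range is treated in Theorem 3. A *gap list* is an ordered list of *markers*. Its gaps are the leaves of a balanced binary tree, and each internal node stores the rounded sum of its children. The gaps in any interval are covered by $O(\log N)$ disjoint subtrees. There are three operations, each taking $O(\log N)$ time.

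- **Diff**$(i,j)$ adds the subtree sums between two markers and attaches the appropriate sign.
- **Delete**$(i)$ replaces the two gaps next to marker $i$ by their rounded sum, or drops the end gap.
- **Insert**$(i,\delta)$ creates a marker at offset $\delta$ from marker $i$. Alg. 1 treats $\delta\ge0$, and $\delta<0$ is its mirror image.

**Algorithm 1: Insert**

```
Input: marker i, float δ ≥ 0
S ← 0
for each subtree ν covering the gaps right of i, from left to right:
    if fl(S + sum(ν)) > δ: go to Descend
    S ← fl(S + sum(ν))
append a gap fl(δ − S) and a marker; go to Finish

Descend:
while ν is not a leaf:
    if fl(S + sum(left ν)) > δ: ν ← left ν
    else: S ← fl(S + sum(left ν)); ν ← right ν
g ← the gap at ν;  t ← min(fl(δ − S), g)
replace g by the gaps t and fl(g − t), with a new marker between them

Finish:
rebalance, recompute the affected sums, and return the new marker
```

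Rounding a gap can shift a whole cluster of markers by far more than the cluster's diameter. Nevertheless, the answers are consistent with markers that never shift.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Start with $N$ markers at position $0$ and perform at most $2T$ insertions and deletions, with at most $2N$ markers present at a time. Suppose $\kappa=(T+\log N)\mathbf u\le c$. Then each marker can be given a real position $x_i$, fixed at its creation, such that every Insert$(i,\delta)$ creates a marker at $x_i+\delta(1+\theta)$ and every Diff$(i,j)$ returns $(x_j-x_i)(1+\theta')$, with $|\theta|,|\theta'|\le C\kappa$.*

## 5 Learning using Gap Lists

Write points of the upper half-space as $(z,h)$, with $z\in\mathbb R^{n-1}$ and $h>0$. The **Gap-Halfspace** model keeps one gap list for each coordinate of $z$ and one float for each height. With $s=\|v\|$, the exponential map [22] is $\operatorname{Exp}_{(z,h)}(v)=(z+hE_{1:n-1},\,hE_n)$, where
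$$E_k=\frac{v_k}{s\coth s-v_n}\quad(k<n),\qquad E_n=\frac1{\cosh s-v_n\sinh(s)/s}.\tag{1}$$

**Algorithm 2: Step in the Gap-Halfspace model**

```
Input: registers i, j and a vector v with ‖v‖ ≤ 1
evaluate E by (1), flushing entries of v and E of magnitude below u to zero
for k = 1 to n − 1, in list k:
    Insert(marker of i, fl(h_i · E_k))
    Delete the old marker of j, and give j the new one
h_j ← fl(h_i · E_n)
```

For a query on $x=(z,h)$ and $y=(z',h')$, we obtain $\Delta=z'-z$ from Diff, put $F=\|\Delta\|^2+h^2+h'^2$, and evaluate
$$D=d(x,y)=\operatorname{arcosh}\frac F{2hh'},\qquad \operatorname{Log}_xy=\frac{D}{\tanh D}\left(\frac{2h\Delta}F,\ 1-\frac{2h^2}F\right).\tag{2}$$
The argument of arcosh is clipped below at $1$. We assume that elementary functions are evaluated with relative error $O(\mathbf u)$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds when $\kappa=(T+n+\log N)\mathbf u\le c$. The Gap-Halfspace model stores $O(nN)$ floats and pointers, and spends $O(n\log N)$ floating-point and pointer operations on each Step or Log. Every run of length $T$ has a witness in which*

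- *each Step has error at most $C\kappa$;*
- *each Log between points at distance $D$ has error at most $C\kappa(1+D)$;*
- *each point depends only on the operations up to its creation.*

*Exponents of $O(\log(R+p))$ bits suffice, where $R\le2T$ is the radius reached by the witness. In particular, floats of $O(\log((T+N+n)/\epsilon))$ bits give an $\epsilon$-witness for every program.*

The distance from the origin does not enter the error bounds. For example, take $T=2^{40}$, moderate $n$, and a 106-bit significand, which is the size of two doubles. Then $\kappa\approx2^{-66}$ at any radius.

**Batched updates.** A round that steps many registers at once can be done with parallel searches, sorting and sums. In each list, run the searches of Alg. 1 for all $\delta\ge0$ without modifying the tree. Sort the offsets $t_1\le\dots\le t_m$ that land in a gap $g$, and store the rounded consecutive differences of $0,t_1,\dots,t_m,g$, omitting $g$ past the last marker. Do the same for $\delta<0$. Then delete the old markers, merging each run of gaps by pairwise summation. The error bounds above hold with $T$ replaced by $\log N$ times the number of rounds.

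## 6 Other Rank-One Spaces

In the remaining rank-one spaces, horizontal positions form a noncommutative group, so the coordinates cannot be treated separately. We replace the sorted list by a minimum spanning tree, and store a rounded group element on each edge. The witness is built backwards in time: each rounding is undone, and every later point is carried along with a suitable current point. This proves Theorem 1(a). For these spaces we claim only the memory bound, and the witness may depend on the whole run.

## 7 Higher-Rank Spaces

In rank one, noise destroys most digits before a program can read them. In irreducible higher rank, a program can protect them.

**Theorem 4.** *Suppose $X$ has an irreducible factor of rank at least two. There are $\epsilon_0,N_0,C>0$ such that the following holds for all $N\ge N_0$ and integers $M\ge1$. There is a writing program for each message of $M\lceil N/2\rceil$ bits, and a single reading program that receives no information from the writer except through the registers. Writing followed by reading takes at most $CNM^2$ operations and has radius $CM$ at accuracy $\epsilon_0$. It outputs the message on every run that has an $\epsilon_0$-witness.*

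The program first sends a constant number of registers far away, to serve as landmarks. A data point then walks toward the landmarks in turn. One such tour applies an isometry to the point's position in a rank-one cross section, with only $O(1)$ additive error. Two different tours act as "push 0" and "push 1" on a stack, and the reversed tours pop. The top bit is read from the direction of the point as seen from $o$. The landmarks are never known accurately, and this is harmless because the same ones are used to push and to pop.

If Log is allowed the larger error $\epsilon(1+D)$, as in Theorem 3, the lower bound still applies for $R\le\epsilon_0/(3\epsilon)$. Inside such a ball, that error is at most $\epsilon_0$.

## 8 Conclusion

Backward stable computation in hyperbolic space does not require precision linear in the radius. Among symmetric spaces of nonpositive curvature, the linear cost is unavoidable exactly when there is an irreducible factor of higher rank.

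The upper bounds have limits. They concern points reached by short steps from the origin and observed through relative queries. They do not support importing or exporting full coordinates of distant points. They improve on MCF when $R$ is large compared with $\log((T+N+n)/\epsilon)$, and very large radii need a wider exponent than IEEE doubles provide. We have run no experiments, and the speed of gap lists on GPUs remains to be measured.

# Appendix: Proofs of Theorems

Notation is local to each part. The positive constants $c,C$ may change from line to line.

## A Gap Lists and the Gap-Halfspace Model

**Proof of Theorem 2.** Every computed sum of gaps has nonnegative terms, each of which passes through $O(\log N)$ roundings. Its relative error is therefore at most $\gamma=O(\mathbf u\log N)$ [10, Ch. 4].

We maintain the following invariant. The true positions are in list order, and each true gap equals the stored gap times a factor in $[e^{-\eta},e^{\eta}]$. Initially $\eta=0$. Each update increases $\eta$ by at most $2\mathbf u$:

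- A deletion adds two true gaps exactly, and adds the stored gaps with relative error $\mathbf u$.
- An insertion into $g$ creates stored gaps $t$ and $t'=\mathrm{fl}(g-t)$, with $|t+t'-g|\le\mathbf ug$. Choose the new position to divide the true gap in the ratio $t:t'$. If $g=0$, all these gaps are zero.
- An appended gap is given a true length equal to its stored length.

No existing position changes, and $\eta\le4T\mathbf u$ throughout. The claim for Diff follows.

For Insert with $\delta\ge0$, let $Y$ be the exact sum of the stored gaps that were skipped. Then $S\le\delta$ and $S=Y(1+O(\gamma))$, so
$$Y+\mathrm{fl}(\delta-S)=\delta(1+O(\gamma)).$$
This settles the stored offset of the new marker, except when $t=g<\mathrm{fl}(\delta-S)$. In that case the display bounds $Y+g$ from above. For the lower bound, note that throughout the descent some computed sum of the gaps from $i$ to the right end of $\nu$ exceeds $\delta$. Hence $Y+g\ge\delta(1-O(\gamma))$. In all cases the stored offset is $\delta(1+O(\gamma))$, and the invariant makes the true offset $\delta(1+O(\gamma+\eta))$. $\square$

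In a batched round, the rounded differences in a gap have partial sums $t_k(1+O(\mathbf u))$ and total $g(1+O(\mathbf u))$. Divide the true gap proportionally. Pairwise summation has relative error $O(\mathbf u\log N)$. So a round increases $\eta$ by $O(\mathbf u\log N)$, and the rest of the proof is unchanged.

**Proof of Theorem 3.** The witness consists of the positions from Theorem 2 and the stored heights.

For $s\le1$, the denominators in (1) are at least $\coth1-1$ and $1/e$ respectively. So the computed $E$ has error $O(n\mathbf u)$ in norm, $\|E\|=O(1)$, and $E_n$ is bounded away from $0$. By Theorem 2, the new witness point is within Euclidean distance $O(\kappa)h$ of the exact result. Both have height comparable to $h$, so their hyperbolic distance is $O(\kappa)$.

Formula (2) follows from $\operatorname{Log}_xy=-D\operatorname{grad}_xD$ and $\operatorname{grad}\log\cosh D=\tanh D\operatorname{grad}D$. Each entry of $\Delta$, and hence $F$, is computed with relative error $O(\kappa)$. Since $\|2h\Delta/F\|\le1$ and $2h^2/F\le2$, the vector in parentheses has absolute error $O(\kappa)$.

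Write $D/\tanh D=\varphi(\log\cosh D)$. Then $\varphi\le1+D$, and
$$\varphi'=\frac{(\sinh D\cosh D-D)\cosh D}{\sinh^3D}$$
is bounded, having limits $2/3$ at $0$ and $1$ at infinity. The scalar factor thus has error $O(\kappa+\mathbf uD)$. This gives the bound for Log.

Within radius $R$, heights lie in $[e^{-R},e^R]$ and gaps are $O(e^R)$. Because of the flushing, all inserted offsets are multiples of a single power of two of size $\Omega(\mathbf u^2e^{-R})$. Rounded addition and subtraction preserve this property. Hence every nonzero quantity in the computation has an exponent of magnitude $O(R+p)$. The last assertion follows from $D\le2R\le4T$. $\square$

## B Proof of Theorem 1(a)

Factors can be implemented separately, and fixed-point numbers handle a Euclidean factor. So let $X$ have rank one. Rescaling its metric affects only constants.

**Coordinates.** We use the following standard description [6, 1]. Points are pairs $(z,h)$, with $h>0$ and $z$ in a Carnot group $\mathcal N=\mathfrak v\oplus\mathfrak z$. The product and dilations are
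$$(V,Z)(V',Z')=(V+V',\,Z+Z'+\tfrac12[V,V']),\qquad\delta_h(V,Z)=(hV,h^2Z).$$
The isometry $s_{(z,h)}$ sends $(z',h')$ to $(z\,\delta_hz',hh')$. If $m=z^{-1}z'=(V,Z)$, the distance $D$ from $(z,h)$ to $(z',h')$ satisfies
$$\cosh^2\frac D2=\frac{F}{4h^2h'^2},\qquad F=\Big(h^2+h'^2+\tfrac14\|V\|^2\Big)^2+\|Z\|^2.\tag{3}$$

By (3), a step changes $\log h$ by $O(1)$. Fix a lower bound $\tau=e^{-CT}$ on all heights. Let $|m|$ be the Carnot–Carathéodory norm, which is continuous, proper, symmetric, subadditive and homogeneous under dilations. Put $w(m)=|m|+\tau$.

Regarding $\mathcal N$ as a Euclidean vector space, put $\|m\|_\sigma=\|\delta_{1/\sigma}m\|$. For $\sigma\le\sigma'$,
$$\|m\|_{\sigma'}\le\|m\|_\sigma\le(\sigma'/\sigma)^2\|m\|_{\sigma'}.\tag{4}$$
Write $\tilde m\approx_\eta m$ if $\|\tilde m-m\|_{w(m)}\le\eta$. A family $(\tilde z_i)$ is *$\eta$-close* to $(z_i)$ if $\tilde z_i^{-1}\tilde z_j\approx_\eta z_i^{-1}z_j$ for all $i,j$.

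**Lemma 5.** *There are $c,C>0$ such that the following hold for $\eta\le c$.*

1. *If $\tilde m\approx_\eta m$, then $w(\tilde m)/w(m)\in[\frac12,2]$ and $m\approx_{4\eta}\tilde m$. If $m_{t+1}\approx_\eta m_t$ for $0\le t<q$, and $4q\eta\le c$, then $m_q\approx_{4q\eta}m_0$.*
2. *If $|m_i|\le\sigma$ and $\|\tilde m_i-m_i\|_\sigma\le\eta$ for $i\le q$, then $\|\tilde m_1\cdots\tilde m_q-m_1\cdots m_q\|_\sigma\le Cq^2\eta$.*
3. *The vector $\operatorname{Log}_{(z,h)}(z',h')$ depends only on $(m,h,h')$. If $h\ge\tau$, replacing $m$ by $\tilde m\approx_\eta m$ changes it by at most $C\eta(1+D)$.*

*Proof.* (1) Dilate so that $w(m)=1$. The first claim is then uniform continuity of $|\cdot|$ on a compact set. The others follow from (4) and induction on $q$.

(2) Dilate so that $\sigma=1$. The product is $(\sum V_i,\ \sum Z_i+\frac12\sum_{i<j}[V_i,V_j])$, and each term changes by $O(\eta)$.

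(3) By (3),
$$\operatorname{Log}_xy=-\frac{D}{\tanh(D/2)}\,\Psi,\qquad\Psi=\frac{\operatorname{grad}_xF}F-2\operatorname{grad}\log h.$$
In our frame, $\operatorname{grad}\log h$ is constant. Give $V,h,h'$ degree one and $Z$ degree two. The frame vectors are multiples of $h\partial_h$, of $h$ times an invariant derivative in $\mathfrak v$, and of $h^2$ times a derivative in $\mathfrak z$. So $F$ and the entries of $\operatorname{grad}_xF$ are homogeneous polynomials of degree four in $(m,h,h')$.

Dilate so that $|m|+h+h'=1$. Then $\|\tilde m-m\|\le\eta$ by (4). On this compact set, with $h,h'\ge0$, the polynomial $F$ is positive. Hence $\Psi$ is bounded, and $\Psi$ and $\log F$ change by $O(\eta)$. Finally, $D/\tanh(D/2)=2\varphi(\log\cosh(D/2))\le2+D$, where $\varphi$ is the Lipschitz function from part A. $\square$

**Lemma 6 (rounding).** *Let $\eta\le c$. Suppose $z_0$ is the identity and all $w_{ij}=w(z_i^{-1}z_j)$, $0\le i,j<N$, are at most $e^{O(T)}$. Then some family described by $O(N\log((N+T)/\eta))$ bits, with the same $z_0$, is $CN^2\eta$-close to $(z_i)$.*

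*Proof.* Take a minimum spanning tree for the weights $w_{ij}$, rooted at $0$. For each edge, with difference $m$, store a power of two $\sigma\in(w(m)/2,w(m)]$ and the bounded vector $\delta_{1/\sigma}m$ to accuracy $\eta$. Together with the tree, this takes the stated number of bits. Define the new family by multiplying the rounded differences along the tree.

Every edge on the tree path from $i$ to $j$ has weight at most $w_{ij}$. Since $m^{-1}=-m$, Lemma 5(2) applies to that path with $\sigma=w_{ij}$. $\square$

**Lemma 7 (extension).** *Let $(z_j)_{j\in J}$ be a finite family and let $\emptyset\ne I\subseteq J$. If $(\tilde z_i)_{i\in I}$ is $\eta$-close to $(z_i)_{i\in I}$, with $\eta\le c$, then it extends to a family on $J$ that is $C|J|^2\eta$-close to $(z_j)_{j\in J}$.*

*Proof.* Give pairs within $I$ weight zero, and all other pairs weight $w_{jk}=w(z_j^{-1}z_k)>0$. Take a minimum spanning tree and delete its zero edges. Each $j$ is now connected to exactly one root $r(j)\in I$. Put
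$$\tilde z_j=\tilde z_{r(j)}\,z_{r(j)}^{-1}z_j.$$
Pairs with a common root keep their difference, and pairs within $I$ are covered by the hypothesis.

For any other pair $j,k$, all edges from $j$ to $r(j)$ and from $k$ to $r(k)$ lie on the tree path between $j$ and $k$. They therefore have weight at most $w_{jk}$. By subadditivity, all three factors in
$$z_j^{-1}z_k=(z_j^{-1}z_{r(j)})\,(z_{r(j)}^{-1}z_{r(k)})\,(z_{r(k)}^{-1}z_k)$$
have $w\le\sigma:=|J|w_{jk}$. Only the middle factor changes, and by at most $\eta$ in $\|\cdot\|_\sigma$. Apply Lemma 5(2) and then (4). $\square$

**The implementation.** Let $Q=N+T$ and $\eta=\epsilon/(C_1Q^6)$, with $C_1$ large. Answer each query exactly for the stored configuration. For a Step, compute the new point and round its log-height to a multiple of $\eta$. Then discard the overwritten point and round the horizontal positions by Lemma 6.

Heights stay in $e^{\pm O(T)}$. A step adds at most $e^{O(T)}$ to $\max w_{ij}$, and rounding at most doubles this maximum. So all $w_{ij}$ stay below $e^{O(T)}$, and all stored distances are $O(T)$ by (3). The memory bound follows.

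**The witness.** Give a separate label to each initial point and to each point created by a Step. Each label keeps its stored height. Let $S_t$ be the stored horizontal positions after operation $t$. Let $J_t$ consist of the labels present at time $t$ or later, so that $|J_t|\le Q$.

We construct families $W_t$ on $J_t$ that extend $S_t$, going backwards from $W_T=S_T$. If operation $t$ is a query, put $W_{t-1}=W_t$.

If it is a Step, let $S_t^-$ be the family just before Lemma 6 was applied. By Lemma 5(1), it is $CN^2\eta$-close to $S_t$. Lemma 7 extends it to a family on $J_t$ that is $\eta'$-close to $W_t$, where $\eta'=CQ^4\eta$. Add the overwritten label at its position in $S_{t-1}$, and call the result $W_{t-1}$. This family extends both $S_{t-1}$ and $S_t^-$.

Take $W_0$ as the witness. Its initial points are at $o$. Operation $t$ concerns one pair of labels: the queried pair, or the source and result of a Step. In $W_{t-1}$, that pair has exactly the difference the implementation used. By Lemma 5(1), its difference in $W_0$ is $\approx_{4T\eta'}$ that one. By Lemma 5(3), the corresponding logarithms differ by $O(T^2\eta')=O(\epsilon/C_1)$.

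This bounds the error of each query. It also bounds the error of each Step, since rounding the height costs $O(\eta)$ and Exp is Lipschitz on bounded sets. $\square$

## C Proof of Theorem 4

**Reduction to one factor.** Let $X=X_1\times X_2$, with $X_1$ irreducible of rank $r\ge2$. Run a program for $X_1$ with zero $X_2$-components. After each Step into register $j$, query Log$(j,0)$ and step by the $X_2$-component of the answer. For small $\epsilon$, induction shows that all $X_2$-components remain within $O(\epsilon)$ of the origin. The step error in $X_1$ at most doubles. So we may assume $X=X_1$.

**Setting.** Write $X=G/K$, with $G$ the identity component of the isometry group, and $\mathfrak g=\mathfrak k\oplus\mathfrak p$. The group $G$ is simple as an abstract group. Identify $T_oX$ with $\mathfrak p$, so that $\operatorname{Exp}_oa=e^ao$. On $X$ we abbreviate $\operatorname{Log}_o$ to $\log$. Give $\mathfrak g$ the usual inner product, for which $\operatorname{ad}a$ is symmetric when $a\in\mathfrak p$.

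Choose a restricted root $\alpha$ and a unit vector $H\in\ker\alpha$ that is annihilated by no root other than the multiples of $\alpha$. This is possible because $r\ge2$. Let $\mathfrak u^+,\mathfrak u^-$ be the sums of the positive and the negative eigenspaces of $\operatorname{ad}H$. Put $U^\pm=\exp\mathfrak u^\pm$, and let $L$ be the centralizer of $H$. Let $\gamma(t)=e^{tH}o$, with endpoints $\xi^\pm$ at infinity.

We use the following standard facts [4, 7, 8].

- **(F1)** Each $\operatorname{Log}_x$ is 1-Lipschitz. So is the map $\phi_\zeta^t$ that moves every point a distance $t\ge0$ toward an ideal point $\zeta$. In particular, if $g$ fixes $\xi^+$, then $d(g\gamma(t),\gamma(t))$ is nonincreasing in $t$. If $g$ fixes $\xi^-$, it is nondecreasing.
- **(F2)** $L$ normalizes $U^\pm$. The stabilizer of $\xi^\pm$ is $LU^\pm$, and the common stabilizer is $L$. The orbit $\mathcal F^\pm=G\xi^\pm=K\xi^\pm$ is a compact manifold, which we identify with $\operatorname{Ad}(K)(\pm H)\subset\mathfrak p$ through directions at $o$. The map $u\mapsto u\xi^\pm$ is a diffeomorphism from $U^\mp$ onto an open subset of $\mathcal F^\pm$.
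- **(F3)** The orbit $Lo$, which is the parallel set of $\gamma$, is totally geodesic. It splits as $Y\times\mathbb R^{r-1}$, with $Y$ of noncompact type and rank one, and $L$ acts on each factor by isometries.
- **(F4)** Fix a closed Weyl chamber containing $H$. The chamber-valued distance $\mu(x,y)$ is $G$-invariant, satisfies $y\in Ke^{\mu(o,y)}o$, and is 1-Lipschitz in each argument (see [12]).

The subgroup generated by $U^+$ and $U^-$ is normalized by the open set $U^-LU^+$, and hence by $G$. By simplicity, **$U^+$ and $U^-$ generate $G$**. This is where irreducibility is used.

Below, the contents of a register always means its point in a fixed $\epsilon$-witness. Lemmas proved for $\mathcal F^+$ hold for $\mathcal F^-$ on replacing $H$ by $-H$. If a program is told to choose an element and none exists, it steps by $0$. We show that this never happens on a run with a witness.

### C.1 Navigating with noisy operations

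An error in Log can correspond to a very large displacement of a distant point. The first lemma attributes almost all of it to a small rotation.

**Lemma 8.** *For $a,a'\in\mathfrak p$ there is $k\in K$, within distance $\|a-a'\|$ of the identity, such that $d(ke^{a'}o,e^ao)\le\|a-a'\|$.*

*Proof.* Put $b=a'-a$, $a_t=a+tb$ and $A_t=\operatorname{ad}a_t$. The function $f(x)=(1-x/\sinh x)/x$ is real analytic and odd, and $|f|\le1$. So $Z_t=f(A_t)b$ lies in $\mathfrak k$, and $\|Z_t\|\le\|b\|$. Solve $\dot k_t=k_tZ_t$ with $k_0=1$. Then
$$\frac d{dt}\operatorname{Ad}(k_t)a_t=\operatorname{Ad}(k_t)(b-A_tZ_t)=\operatorname{Ad}(k_t)\frac{A_t}{\sinh A_t}\,b.$$
Up to an isometry, the differential of $\operatorname{Exp}_o$ at $a_t$ is $\sinh(A_t)/A_t$ [8]. Hence the curve $k_te^{a_t}o$ has speed $\|b\|$. Take $k=k_1$. $\square$

**Lemma 9.** *There are $c,C>0$ such that the following holds for all $s\ge0$ and $\eta\le c$. Suppose $g,g'\in G$ each move $o$ by at most $1$, and*
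$$\|\log g\gamma(-s)-\log g'\gamma(-s)\|\le\eta,\qquad\|g\xi^+-g'\xi^+\|\le\eta.$$
*Then $d(go,g'o)\le C\eta$.*

*Proof.* Lemma 8 gives $k$ within $\eta$ of the identity such that $h=g^{-1}kg'$ moves $\gamma(-s)$ by at most $\eta$. As $g$ ranges over a compact set, $h\xi^+$ is within $C\eta$ of $\xi^+$. By (F2), $h\xi^+=u\xi^+$ for some $u\in U^-$ within $C\eta$ of the identity.

Since $u$ fixes $\xi^-$, it moves $\gamma(-s)$ by at most $d(uo,o)\le C\eta$. So $u^{-1}h$ moves $\gamma(-s)$ by at most $C\eta$. It fixes $\xi^+$, so by (F1) it moves $o$ by at most $C\eta$. Thus $d(kg'o,go)=d(ho,o)\le C\eta$. Finally, $d(kg'o,g'o)\le C\eta$. $\square$

The constant in Lemma 9 is independent of $s$. This lets a program follow a long ray without accumulating error.

**Lemma 10 (following a landmark).** *For each $\beta\in(0,\frac12]$ there are $\epsilon_1,A>0$ such that the following holds for $\epsilon\le\epsilon_1$. Let $\ell\ge1$ be an integer, and let a register hold $x$, with $d(o,x)+\ell+1\le\rho$. Let another hold a point $y$ within distance $1$ of $\phi^{\rho'}_\zeta(o)$, where $\zeta\in\mathcal F^+$ and $\rho'\ge A\rho$. Then $O(\ell)$ operations and one scratch register replace $x$ by a point within $\beta$ of $\phi_\zeta^\ell(x)$. All new points lie within distance $\rho$ of $o$, and the program needs to know only $\ell$ and $\rho'$.*

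*Proof.* Copy $x$ to the scratch register by a zero step, and call its current contents $z$. For $s=\frac12,1,\dots,\ell$ we bring $z$ within $\beta/2$ of $\phi^s_\zeta(x)$. By induction, this target is initially within distance $1$ of $z$.

Query $\operatorname{Log}_zx$ and $\operatorname{Log}_zy$, obtaining $a$ and $b$. Choose any $g'\in G$ with
$$d(o,g'o)\le1,\qquad\|\log g'\gamma(-s)-a\|\le\epsilon,\qquad\|g'\xi^+-b/\rho'\|\le3/A,\tag{5}$$
and step from $z$ by $\log(g'o)$.

To analyze this, use (F2) to choose $g_*$ with $g_*o=x$ and $g_*\xi^+=\zeta$. Put $g=s_z^{-1}g_*e^{sH}$. Then
$$s_zgo=\phi_\zeta^s(x),\qquad s_zg\gamma(-s)=x,\qquad s_zg\xi^+=\zeta.$$
So $g$ satisfies the first two conditions of (5). By (F1), $d(\phi_\zeta^{\rho'}(z),y)\le\rho+1$, and hence $\|\rho'\,g\xi^+-b\|\le\rho+2\le3\rho$. Thus $g$ satisfies the third condition too, and a choice of $g'$ exists.

Lemma 9, applied to $g$ and $g'$, puts the new $z$ within $C(\epsilon+1/A)$ of its target. This is at most $\beta/2$ for suitable $\epsilon_1$ and $A$. At the end, copy $z$ back. $\square$

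**Lemma 11 (placing a landmark).** *For each $\zeta\in\mathcal F^+$ and $\eta>0$ there are $\epsilon_2,s_0>0$ such that the following holds for $\epsilon\le\epsilon_2$ and all integers $\rho'\ge s_0$. Starting from $o$, a program of $O(\rho')$ operations and radius $\rho'+1$ produces a point within distance $1$ of $\phi_{\zeta'}^{\rho'}(o)$, for some $\zeta'\in\mathcal F^+$ with $\|\zeta'-\zeta\|\le\eta$.*

*Proof.* We produce points $z_s$ within $\frac12$ of $k_s\gamma(s)$, with $k_s\in K$, for $s=s_0,s_0+\frac12,\dots,\rho'$. The integer $s_0$ is chosen below, independently of $\epsilon$.

Choose $k_{s_0}$ with $k_{s_0}\xi^+=\zeta$, and issue the $s_0$ unit steps that would follow the ray to $\zeta$ in exact arithmetic. By continuity, for small $\epsilon$ they stay within $\frac12$ of their targets.

Given $z=z_s$, put $s'=s+\frac12$, and query $\operatorname{Log}_zo$ to obtain $a$. Choose $g'$ with
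$$d(o,g'o)\le1,\qquad\|\log g'\gamma(-s')-a\|\le\epsilon.$$
The element $s_z^{-1}k_se^{s'H}$ shows that this is possible. Step by $\log(g'o)$ to obtain $z_{s'}$.

By Lemma 8, there is $k$ within $2\epsilon$ of the identity such that $s_zkg'\gamma(-s')$ is within $2\epsilon$ of $o$. Also $s_zkg'\gamma(0)$ is within $C\epsilon$ of $z_{s'}$. By (F4), $\|\mu(o,z_{s'})-s'H\|\le C\epsilon\le\frac12$. This supplies $k_{s'}$.

It remains to bound the drift in direction. By the triangle inequality, $\bar k=k_s^{-1}k_{s'}$ moves $\gamma(s)$ by at most $3$. Put $H'=\operatorname{Ad}(\bar k)H$. By (F1), $\|H'-H\|\le3/s$.

Moreover, $e^{-sH}\bar ke^{sH}$ lies in a fixed compact set, so $e^{-s\operatorname{ad}H}H'$ is bounded. The $\mathfrak u^-$-component of $H'$ is therefore $O(e^{-cs})$. Since $H'\in\mathfrak p$ and the Cartan involution exchanges $\mathfrak u^+$ and $\mathfrak u^-$, its $\mathfrak u^+$-component has the same norm.

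The tangent space to $\mathcal F^+$ at $H$ is $[\mathfrak k,H]\subseteq\mathfrak u^+\oplus\mathfrak u^-$. So for large $s$, $\|H'-H\|$ is at most twice the norm of its projection to $\mathfrak u^+\oplus\mathfrak u^-$. We conclude that
$$\|k_{s'}\xi^+-k_s\xi^+\|\le Ce^{-cs}.$$
Choose $s_0$ so that these bounds sum to at most $\eta$, and take $\zeta'=k_{\rho'}\xi^+$. $\square$

### C.2 A stack in one register

**Lemma 12 (ping-pong).** *There are orthonormal $e_0,e_1\in\mathfrak p$ and $\lambda_0,\lambda_1\in L$ with the following property. Let $\lambda_0',\lambda_1'\in L$ be close enough to $\lambda_0,\lambda_1$, and let $g\in G$ be close enough to the identity. Then for every word $w=\lambda'_{b_1}\cdots\lambda'_{b_m}$ with $m\ge1$, the vector $\log(gwo)$ has norm at least $100m-1$ and makes an angle of at most $0.31$ with $e_{b_1}$.*

*Proof.* The curvature of $Y$ is bounded above by a negative constant. By triangle comparison and the hyperbolic laws of cosines and sines, the following holds for large $\Lambda$. If a triangle $PQS$ in $Y$ has angle at least $\pi/4$ at $P$ and $|PQ|\ge\Lambda-1$, then its angle at $Q$ is at most $0.1$ and $|QS|\ge|PS|+100$.

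Fix such a $\Lambda\ge101$. Take orthonormal $e_0,e_1\in T_oY$, and put $\lambda_b=\exp(\Lambda e_b)$. For $\lambda_b'$ close to $\lambda_b$, the $Y$-component of $(\lambda'_b)^{\pm1}o$ is at distance at least $\Lambda-1$ from $o$, in a direction within $0.1$ of $\pm e_b$. Its Euclidean component has norm at most $1$.

We claim that, in $Y$, the point $wo$ is at distance at least $100m$ from $o$, in a direction within $0.2$ of $e_{b_1}$. This is clear for $m=1$. For $w=\lambda'_{b_1}\bar w$, take $P=o$, $Q=(\lambda'_{b_1})^{-1}o$ and $S=\bar wo$. By induction the angle at $P$ is at least $\pi/2-0.3>\pi/4$. Applying $\lambda'_{b_1}$ to this triangle gives the claim.

The Euclidean component of $wo$ has norm at most $m$, which adds at most $0.01$ to the angle. Finally, $G$ acts continuously on the compact space $X\cup\partial X$. So if $g$ is close enough to the identity, it changes the direction of every point outside the unit ball by at most $0.1$, and its distance from $o$ by at most $1$. $\square$

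**Tours.** Let $\sigma_j$ be $+$ for odd $j$ and $-$ for even $j$. Since $U^\pm$ generate $G$, each $\lambda\in\{\lambda_0,\lambda_1\}$ can be written as
$$\lambda=u_1\cdots u_q,\qquad u_j\in U^{\sigma_j}.$$
Padding with identities, we use one even $q$ for both. Put $g_j=u_1\cdots u_j$ and $\zeta_j=g_j\xi^{\sigma_j}$ for $0\le j\le q$, and put $\zeta_{q+1}=\xi^+$. Then
$$g_j\xi^{\sigma_j}=\zeta_j,\qquad g_j\xi^{\sigma_{j+1}}=\zeta_{j+1}\qquad(0\le j\le q).\tag{6}$$
Also $\zeta_0=\zeta_q=\xi^-$ and $\zeta_1=\zeta_{q+1}=\xi^+$. The two cycles share these two ideal points, and need at most $2q$ in total.

Replace each ideal point by a nearby $\zeta_j'\in\mathcal F^{\sigma_j}$, respecting the identifications just listed. By (F2), some $g_0'\in U^-U^+$ near the identity takes $(\xi^-,\xi^+)$ to $(\zeta'_0,\zeta'_1)$. We use the same $g_0'$ for both cycles.

Applying (F2) repeatedly, we find $u_j'\in U^{\sigma_j}$ near $u_j$ such that $g'_j=g'_{j-1}u'_j$ satisfies (6) with primes. Then $g_q'$ and $g_0'$ agree on both $\xi^+$ and $\xi^-$. Hence
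$$g_q'=g_0'\lambda',\qquad\text{with }\lambda'\in L\text{ near }\lambda.$$
Fix $\eta>0$ so that, for perturbations of size at most $\eta$, Lemma 12 applies to $\lambda'_0,\lambda'_1,g'_0$, the $u_j'$ stay in a fixed compact set, and $d(o,g_0'o)\le1$.

Define two maps of $X$ for each cycle:

- **Push** moves toward $\zeta'_1,\dots,\zeta'_{q+1}$ in turn, for lengths $\ell,2\ell,\dots,2\ell,\ell$.
- **Pop** moves toward $\zeta'_q,\dots,\zeta'_0$ in turn, for the same lengths.

Put $\beta=1/(2q+1)$. Let $w$ be a word in $\lambda_0',\lambda_1'$ of length at most $2M$, so that $\|\operatorname{Ad}w^{-1}\|\le e^{CM}$. Write $u'_j=\exp Z_j$. Since $\operatorname{Ad}w^{-1}$ preserves $\mathfrak u^{\sigma_j}$,
$$d\big(g'_{j-1}w\gamma(\sigma_j\ell),\,g'_jw\gamma(\sigma_j\ell)\big)\le\big\|e^{-\sigma_j\ell\operatorname{ad}H}\operatorname{Ad}(w^{-1})Z_j\big\|\le Ce^{CM-c\ell}.\tag{7}$$
Choose an integer $\ell=O(M)$ that makes this at most $\beta$.

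By (6), the geodesic $g_j'w\gamma$ has endpoints $\zeta'_j$ and $\zeta'_{j+1}$. The first leg of Push takes $g_0'wo$ to $g'_0w\gamma(\ell)$, which by (7) is within $\beta$ of $g'_1w\gamma(\ell)$. The second leg takes the latter point to $g_1'w\gamma(-\ell)$, which is within $\beta$ of $g_2'w\gamma(-\ell)$. Continuing in this way, the last leg takes $g'_qw\gamma(-\ell)$ to
$$g_q'wo=g'_0\lambda'wo.$$
Pop traverses the same segments in reverse.

Each leg is 1-Lipschitz by (F1), so errors only add. There are $q+1$ legs and $q$ changes of geodesic. If each leg is executed with error at most $\beta$, we obtain:

> **($*$)** Push takes a point within $E$ of $g_0'wo$ to a point within $E+1$ of $g_0'\lambda'wo$. Pop takes a point within $E$ of $g_0'\lambda'wo$ to a point within $E+1$ of $g_0'wo$.

**The programs.** All the segments above lie within distance $O(M)$ of $o$. Choose $\rho=O(M)$ exceeding this distance by $3M+2\ell+3$. Choose an integer $\rho'=O(M)$ that is at least $A\rho$ and at least each of the finitely many $s_0$ from Lemma 11. Let $\epsilon_0$ be the smallest of the thresholds in Lemmas 10 and 11. It does not depend on $M$ or $N$.

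Reserve register $0$, one scratch register and at most $2q$ landmark registers. For $N\ge N_0=4q+4$, at least $\lceil N/2\rceil$ data registers remain.

The writer places the landmarks at distance $\rho'$ by Lemma 11. For the given witness, this fixes the points $\zeta'_j$. The landmarks are never stepped again, and Lemma 10 executes every leg without knowing the $\zeta_j'$. On each data register, the writer pushes $M$ zeros and then $M$ message bits, using the cycle of $\lambda_b$ for the bit $b$.

For each data register $j$, the reader repeats the following $M$ times. It queries Log$(0,j)$, outputs the bit $b$ for which $e_b$ makes the smaller angle with the answer, and executes Pop for $\lambda_b$.

Suppose all bits read so far were correct. By ($*$), the register is within $3M+1$ of $g'_0wo$, where the word $w$ has length at least $M+1$ and begins with the most recently pushed unread bit $b$. By (F1), the answer is within $3M+2$ of $\log(g_0'wo)$. By Lemma 12, that vector has norm at least $100M+99$. So the angle between the answer and $e_b$ is at most
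$$0.31+\arcsin0.03<\pi/4,$$
and the bit is read correctly.

The same induction keeps the accumulated error at most $3M+1$, so the hypotheses of Lemma 10 hold on every leg. The radius is $O(M)$. Each data register makes $3M$ tours of $O(M)$ operations each. $\square$

## D Proof of Theorem 1(b) and Table 1

Apply Theorem 4 with $M=\lfloor cR\rfloor$, where $c$ is small enough that the radius is at most $R$ and the length is at most $NR^2$. Let $m=M\lceil N/2\rceil$ be the length of the message.

Once the implementation's random choices are fixed, the reader's output is a function of the state at the end of writing. So at most $2^B$ of the $2^m$ messages are recovered. If each is recovered with probability at least $1/2$, averaging gives $B\ge m-1=\Omega(NR)$. $\square$

Two elementary bounds complete Table 1.

First, the ball of radius $R+1$ has an $\epsilon$-net of size $e^{O(R+\log(1/\epsilon))}$. Rounding each new point to this net gives $\mathrm{Mem}_X=O(N(R+\log(1/\epsilon)))$ for every $X$.

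Second, for small $\epsilon$, any register other than $0$ can store an integer $1\le k\le R/4-1$. Take any unit step from $o$. Then repeatedly query the logarithm of $o$ and take a unit step in the opposite direction, stopping when the answer has norm at least $4k$. By convexity, each step increases the distance from $o$ by at least $1/2$. The final distance lies in $[4k-1,4k+2]$, so one further query determines $k$. Hence $\mathrm{Mem}_X=\Omega(N\log R)$ in the regime of the table. $\square$
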